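# Proving the Hardness of Variation-of-Information Tree Cuts with Label Choice Using Exact Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering can be flattened by cutting its tree to agree with known annotations, with disagreement measured by the variation of information (VI). Navlakha, White, Nagarajan, Pop, and Kingsford showed that finding the best cut is NP-hard when each element chooses one of several annotations. We give a simpler proof, which asks only whether the cut and the annotations can agree exactly. A direct reduction from 3SAT then suffices, and no entropy has to be evaluated or estimated. The argument also rules out multiplicative approximation unless P = NP, even on binary trees with at most three annotations per element. For the companion theorem, in which the clustering is fixed, we keep the original reduction and shorten its analysis to one inequality. We also verify that both problems are in NP.

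## 1. Introduction

Hierarchical clustering arranges proteins, DNA sequences, or other items in a tree. To predict a complex or a species from that tree, one usually cuts it into disjoint clusters. The VI-Cut method of Navlakha et al. [9] selects the cut closest to the known annotations in the variation of information metric [8]. When each annotated element has one label, dynamic programming finds this cut.

A protein may belong to several complexes, however. In that case, Navlakha et al. propose choosing one label per element so as to make the distance as small as possible. They show that this is hard for a fixed clustering (Theorem 1 below), and their main hardness result is that it is hard when the cut is chosen as well (Theorem 2). The latter problem has a special case that does not mention entropy:

**Problem 1 (Exact Match).** *Given a tree whose leaves carry lists of labels, decide whether one can cut the tree and choose a label from each list so that two leaves share a cluster exactly when they share a chosen label.*

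Figure 1 shows how this question expresses satisfiability.

```
                          root
      ┌───────────────┬─────┴─────┬─────────┐
    [v_x]            v_y        [v_z]      v_¬z
   ┌──┴──┐        ┌───┴───┐       │         │
 (x,c) (x,d)   [(y,c)] [(y,d)]  (z,c)   [(¬z,d)]
   x     x        c′      d′      z         d″
```

Figure 1: The tree for the clauses $c=x\vee y\vee z$ and $d=x\vee y\vee\neg z$. Each leaf is an occurrence of a literal, and may take its variable or one of the two spare labels of its clause. Brackets mark the cut for the assignment that makes $x,z$ true and $y$ false. The bottom row gives the chosen labels. True literals stay whole, while false literals are split into leaves and use up spare labels.

**Our contributions.** We prove both NP-completeness theorems of [9] in full, without using any result of that paper. The hardness proofs rely only on the NP-completeness of 3SAT and Exact Cover by 3-Sets (X3C) [5].

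**Improvement for tree cuts.** The proof in [9] adds a large auxiliary set to an X3C instance, compares the entropies of competing solutions, and appeals to a numerical gap to encode an irrational threshold. We replace all of this with the observation that two spare labels cannot serve three different literals. The threshold becomes zero.

**Improvement for fixed clusterings.** Here the gain is smaller, and the reduction is that of [9]. Summing over elements instead of clusters removes the case analysis of cluster sizes. Making the threshold an integer removes the gap estimate.

### 1.1 Related work: entropy minimization and covering with choices

The closest work is [9], and we know of no other proof of Theorem 2. With a single cluster, the fixed-clustering problem is the minimum entropy set cover problem of Halperin and Karp [6], so its hardness also follows from work on that problem. Cardinal, Fiorini, and Joret [2] proved hardness with two labels per element, using gadgets and a majorization lemma. Ismaili Alaoui et al. [7] recently combined that lemma with X3C for an entropy problem on spanning trees. Writing entropy as an average over elements is standard; see, for example, [3].

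Our two spare labels play the role of the two cover vertices in each clause triangle of the textbook reduction from 3SAT to Vertex Cover [5]. Exact matches also resemble the rainbow covering problems of Arkin et al. [1], in which at most one object of each color may be selected. What we add is the use of such a choice constraint, at distance zero, in place of an entropy comparison.

## 2. Methods

### 2.1 Measuring the agreement between two clusterings

A *clustering* of a set $E$ of $n\ge1$ elements is a partition of $E$ into nonempty clusters. Write $C(e)$ for the cluster of $C$ that contains $e$. Logarithms are to base 2. The entropy of $C$ is

$$H(C)=\frac1n\sum_{e\in E}\log\frac{n}{|C(e)|},$$

and the joint entropy $H(C,D)$ is the same expression with $C(e)\cap D(e)$ in place of $C(e)$. The variation of information [8] is therefore

$$VI(C,D)=2H(C,D)-H(C)-H(D)=\frac1n\sum_{e\in E}\log\frac{|C(e)|\,|D(e)|}{|C(e)\cap D(e)|^2}.\tag{1}$$

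Each term is nonnegative, and vanishes exactly when $C(e)=D(e)$. Hence

$$VI(C,D)\le 0\iff C=D.\tag{2}$$

This is the only property of VI needed for the hardness of tree cuts.

Let $T$ be a rooted tree with leaf set $E$. A *node-cut* is a set $K$ of nodes that meets every root-to-leaf path exactly once. The leaf sets below the nodes of $K$ form a clustering $C_K$.

### 2.2 Choosing among multiple annotations

The following definition and problems are from [9].

**Definition 1 (annotation collection).** *An* annotation collection *is a family of sets $A_\ell\subseteq E$, indexed by labels $\ell$, whose union is $E$. An element* carries *$\ell$ if it lies in $A_\ell$. A* label choice *$f$ assigns to each element one label that it carries. The clustering $D_f$ groups together the elements that receive the same label.*

**Problem 2 (MIN-VI LABEL CHOICE).** *Given a clustering $C$ of $E$ and an annotation collection, minimize $VI(C,D_f)$ over label choices $f$.*

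**Problem 3 (MIN-VI TREE CUT WITH LABEL CHOICE).** *Given a rooted tree $T$ with leaf set $E$ and an annotation collection, minimize $VI(C_K,D_f)$ over node-cuts $K$ and label choices $f$.*

The decision versions ask whether the minimum is at most a given threshold $t\ge0$. No encoding of $t$ is fixed in [9], so we allow either of two:

- **(a)** $t=\frac1n\log\rho$, with $\rho$ a rational number given in binary. Every VI distance, and both thresholds used in [9], have this form.
- **(b)** $t$ is itself a rational number given in binary.

Both theorems hold under either convention. Their proofs are in the appendix.

**Theorem 1.** *The decision version of* MIN-VI LABEL CHOICE *is NP-complete.*

**Theorem 2.** *The decision version of* MIN-VI TREE CUT WITH LABEL CHOICE *is NP-complete, even for $t=0$, trees of height two, and three labels per element.*

## 3. Results and Discussion

### 3.1 Exact matches remove the numerical steps

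Table 1 compares the two hardness proofs for Theorem 2.

| | Navlakha et al. [9] | This paper |
|---|---|---|
| Reduction from | X3C | 3SAT |
| Auxiliary elements | twice the X3C ground set | none |
| Threshold | $\frac13\log\frac n3+\frac23\log\frac32$ | $0$ |
| VI calculations | root cut (yes and no instances), leaf cut | none |
| Uses the estimates for Theorem 1 | yes | no |
| Precision argument | needed | none |

Table 1: Ingredients of the two proofs that MIN-VI TREE CUT WITH LABEL CHOICE is NP-hard.

Unless P = NP, Theorem 1 cannot be proved at threshold zero. For fixed $C$, distance zero is attainable exactly when the clusters can be given distinct labels, each carried by its whole cluster. This is a bipartite matching problem.

### 3.2 Exact matches rule out multiplicative approximation

Agglomerative algorithms usually produce binary trees, and the reduction adapts to them.

**Corollary 3.** *Exact Match is NP-complete on binary trees with at most three labels per element. Unless P = NP, no polynomial-time algorithm always finds, on these instances, a cut and a label choice whose VI distance is within a factor $\alpha(n)$ of the minimum, for any real-valued function $\alpha\ge1$.*

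The same holds if VI is replaced by any nonnegative measure that vanishes exactly on equal clusterings.

**Variations.** The instances for Theorem 2 in [9] are star trees. That restriction is not part of the theorem, but the appendix recovers it by a short modification of the proof of Theorem 1.

## 4. Conclusion

Choosing a cut together with labels is already hard when the goal is perfect agreement. This gives a purely combinatorial hardness proof, which uses nothing about the variation of information beyond the fact that it separates distinct clusterings. The argument excludes multiplicative guarantees unless P = NP. It does not exclude additive ones.

## Appendix: Proofs of Theorems 1 and 2

We prove hardness first and then check membership in NP for both problems.

**Theorem 1 (hardness).** MIN-VI LABEL CHOICE *is NP-hard.*

*Proof.* An X3C instance consists of a set $X$ of $3q$ points and a family $R$ of 3-element subsets. The question is whether some subfamily partitions $X$. We may assume that $R$ covers $X$. By adding fewer than $q$ disjoint triples of new points, we may also assume that $q$ is a power of 2.

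As in [9], let $E=X$ and $C=\{E\}$, and use the triples as the sets $A_\ell$. Take the integer threshold $t=\log q$. Every cluster of $D_f$ lies in a triple, so (1) gives

$$VI(C,D_f)=\frac1n\sum_{e\in E}\log\frac{3q}{|D_f(e)|}\ \ge\ \log q,$$

with equality exactly when every cluster is a whole triple. A label choice with this property exists exactly when $R$ contains an exact cover. □

**Theorem 2 (hardness).** MIN-VI TREE CUT WITH LABEL CHOICE *is NP-hard for $t=0$, trees of height two, and three labels per element.*

*Proof.* Take a 3SAT formula with at least two clauses, each consisting of three distinct literals. The elements are the *occurrences* $(\lambda,c)$ of a literal $\lambda$ in a clause $c$. The root of $T$ has a child $v_\lambda$ for each literal that occurs, and the children of $v_\lambda$ are the occurrences of $\lambda$. The labels are the variables, together with two *spare* labels $c',c''$ for each clause $c$. The occurrence $(\lambda,c)$ carries $c'$, $c''$, and the variable of $\lambda$.

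By (2), it suffices to show that the formula is satisfiable if and only if $C_K=D_f$ for some $K$ and $f$.

Suppose we have a satisfying assignment. For each true literal $\lambda$, put $v_\lambda$ in $K$ and give its occurrences their variable as label. For each false literal, put its occurrences in $K$ as single leaves. A clause has at most two false literals, so these leaves can be given distinct spare labels. Each cluster now has a label of its own, and so $C_K=D_f$.

Conversely, suppose $C_K=D_f$. No label is carried by every element, since there are at least two clauses and at least two variables occur. The root is therefore not in $K$, and each cluster lies below a single $v_\lambda$. In other words,

$$\text{occurrences of different literals receive different labels.}\tag{3}$$

Declare a literal true if one of its occurrences receives its variable as label. By (3), we never declare both $x$ and $\neg x$ true, so this extends to a truth assignment. By (3) again, the three occurrences in a clause receive three different labels. At most two of these are spare, so the clause contains a true literal. □

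**Membership in NP.** Guess $f$, and also $K$ for Problem 3, where we put $C=C_K$. By (1), $VI(C,D_f)=\frac1n\log(P/Q)$ for the integers

$$P=\prod_{e\in E}|C(e)|\,|D_f(e)|,\qquad Q=\prod_{e\in E}|C(e)\cap D_f(e)|^2 .$$

Both are at most $n^{2n}$ and can be computed in polynomial time. Under convention (a), we simply test $P\le\rho Q$. The two thresholds above correspond to $\rho=q^n$ and $\rho=1$, so the proofs for this convention are complete.

Under convention (b), the case $t=0$ is the test $P\le Q$. For $t=a/b>0$, we must test $P^b\le 2^{an}Q^b$. This is covered by the following result [4, Proposition 3.7(2)], which is credited there to Shub: two products of a fixed number of powers, with positive integer bases and exponents given in binary, can be compared in polynomial time. We use that result only to accommodate this second encoding. □

**Proof of Corollary 3.** In the construction for Theorem 2, arrange the occurrences of each literal $\lambda$ in a binary tree with root $v_\lambda$. Give $v_\lambda$ a new sibling leaf $z_\lambda$ that carries only a private label. Join the parents of these sibling pairs by any binary tree.

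A satisfying assignment gives an exact match as before, with the additional clusters $\{z_\lambda\}$. Conversely, every $z_\lambda$ is a singleton cluster in any exact match. The cut therefore contains no proper ancestor of any $v_\lambda$, so (3) holds and the formula is satisfiable. Membership in NP is immediate.

An algorithm with a multiplicative guarantee must return an exact match whenever one exists. Checking its output would decide satisfiability. □

**Star trees.** In the proof of Theorem 1, let $r=|R|$ and replace each point by $r$ copies. Thus $E=X\times\{1,\dots,r\}$, and $A_S=S\times\{1,\dots,r\}$ for $S\in R$. Keep $t=\log q$, and let $T$ be the star on $E$, which has only two cuts.

The root cut has distance $\frac1n\sum_e\log(3qr/|D_f(e)|)\ge\log q$. Equality holds exactly when every cluster is a whole set $A_S$, that is, when the labels used form an exact cover. The leaf cut has distance $\log n-H(D_f)\ge\log(n/r)=\log(3q)>t$, because $D_f$ has at most $r$ clusters. Hence the threshold is attainable exactly when an exact cover exists. □
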